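\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\operatorname{ind}}

\begin{document}

\title{Backward stable computation of approximate vanishing ideals \\ is NP-hard, even in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms for approximate vanishing ideals normalize polynomials and keep those with small values on noisy points. Ideally, they would find as many equations as the most degenerate point set near the input satisfies. This study shows that no polynomial-time algorithm can always do so, whatever normalization it uses, unless $\mathrm{P}=\mathrm{NP}$. Consider $N$ rational points in the unit disc, a degree $d$, and a tolerance $\epsilon$ that may be exponentially small. For every constant $\gamma\in(0,1]$, it is NP-hard to decide whether moving the points by $\epsilon$ can produce $N^{\Omega(1)}$ independent equations of degree at most $d$, or whether moving them by $\epsilon^{\gamma}$ cannot produce even two. For every fixed degree $d\ge2$, with the dimension as part of the input, the same gap is NP-hard between the tolerances $\epsilon$ and $N^{C}\epsilon$, for every constant $C$ and with integer coordinates of polynomial magnitude. We also treat exponentially small independent Gaussian noise. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the number of lowest-degree equations of a worst-case planar point set cannot be recovered in polynomial time, even when the noisy data determine it.
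\end{abstract}

\section{Introduction}

The vanishing ideal $\mathcal{I}(X)$ of a finite set $X\subset\R^n$ collects the polynomial equations that its points satisfy. If the points are measured with error, this ideal is of little use, because an arbitrarily small displacement can destroy its elements of low degree. Approximate basis computation aims to restore these elements~\cite{aft,hkpp,fassino,limbeck,livni,kh}. Most algorithms scale a candidate polynomial to unit norm and accept it if its values on $X$ are small.

Kera~\cite{kera} showed that the choice of norm matters. With the coefficient norm, a mere rescaling of the data can make the computation fail, whereas the gradient-weighted norm behaves consistently. The two norms were compared by a \emph{configuration retrieval test}, which checks whether an algorithm reports the same number of equations in each degree as the noise-free points have. This leads to a basic question. Is there a normalization, or any efficient method, that finds these numbers whenever the noisy data determine them?

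For matrices, the Eckart--Young theorem answers the corresponding question: singular values give the lowest rank within any prescribed distance. For point sets, the natural counterpart is
\[
h_\epsilon(X,d)=\max\{\dim\mathcal{I}(Y)_{\le d}\mid Y\text{ is obtained by moving each point of }X\text{ by at most }\epsilon\}.
\]
We show that this number cannot be computed efficiently even in a very loose sense. Let $N=|X|$.

\begin{itemize}
\item \emph{In the plane}, with $d$ as part of the input and $X$ in the unit disc, it is NP-hard to distinguish $h_\epsilon(X,d)\ge N^{\Omega(1)}$ from $h_{\epsilon^\gamma}(X,d)\le1$, for every constant $\gamma\in(0,1]$ (Theorem~\ref{thm:plane}). Here $\epsilon$ may be exponentially small.
\item \emph{In every fixed degree} $d\ge2$, with $n$ as part of the input, it is NP-hard to distinguish $h_\epsilon(X,d)\ge N^{\Omega(1)}$ from $h_{N^C\epsilon}(X,d)\le1$, for every constant $C$ (Theorem~\ref{thm:degree}). Here $O(\log N)$ bits per coordinate suffice.
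\item \emph{Under independent Gaussian noise} of exponentially small size, configuration retrieval for worst-case planar point sets is impossible in randomized polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if the noise is far smaller than the distance from the clean points to every set with more equations of the lowest degree (Theorem~\ref{thm:gauss}).
\end{itemize}

The ranges of $n$ and $d$ cannot be enlarged. The number $h_\epsilon$ is computable in polynomial time if $n=1$ or if both $n$ and $d$ are fixed. For $d=1$, a known algorithm loses only a factor $O(\sqrt{\log N})$ in the tolerance (Section~\ref{sec:easy}).

The proofs rest on two constructions. A rigid set of points confines the equations to a linear system whose local behavior we can prescribe. A small cluster of collinear points then offers a choice. A tiny movement makes it impose one member of a family of linear conditions on this system, and only a much larger movement can free it from imposing any. Making all these choices at once is the hard problem.

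\section{Related Work}

The AVI algorithm~\cite{hkpp}, the ABM algorithm~\cite{limbeck}, and vanishing component analysis~\cite{livni} control the values of the computed polynomials. Gradient normalization~\cite{kh} and gradient-weighted normalization~\cite{kera,kk} make this control depend on the data. Kera and Kehrein~\cite{kk} describe small values as a convenient substitute for geometric distance, and the gradient as a heuristic link between the two. Our results limit how faithful any efficiently computable substitute can be.

A second line of work uses perturbations of the points directly. Abbott, Fassino, and Torrente~\cite{aft} compute order ideals that are stable up to first order. Fassino and Torrente~\cite{ft} compute one polynomial of low degree whose zero set, under additional conditions, passes near all the points. As their longer-term aim, they propose an ideal with low-degree elements whose exact zeros are admissible perturbations of the data. Corollary~\ref{cor:search} shows that no polynomial-time method for this aim can be guaranteed to find even two of the available lowest-degree equations, unless $\mathrm{P}=\mathrm{NP}$.

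Statistical results concern a different regime. Gonz\'alez-Sanz et al.~\cite{gmss} estimate the equations of a fixed algebraic set at the parametric rate as the number of samples grows, under Gaussian noise of known covariance. In our setting, each point of a given finite set is observed once.

The closest complexity results known to us concern $d=1$, where the problem is to fit an affine subspace in the maximum distance. It is NP-hard in variable dimension~\cite{gk}, but it can be approximated within a factor $O(\sqrt{\log N})$~\cite{vvyz}. We know of no earlier hardness result for $h_\epsilon$ in fixed dimension, or with an arbitrary polynomial gap in the tolerance.

Two ingredients of our proofs have familiar origins. The intermediate problem in Section~\ref{sec:pairs} is a rank minimization problem, and the NP-hardness of such problems is classical~\cite{peeters,bfs}. The rigid planar point set is a determinantal configuration of Hilbert--Burch type~\cite{eisenbud}, related to star configurations~\cite{ghm}. We prove the properties that we need directly.

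\section{Preliminaries}

\begin{definition}
For a finite tuple $Y$ of points in $\C^n$, let $h(Y,d)$ be the dimension of the space of polynomials of degree at most $d$ that vanish on $Y$. For $X=\{\mathbf{x}_1,\ldots,\mathbf{x}_N\}\subset\R^n$, an \textbf{$\epsilon$-perturbation} of $X$ is a tuple $Y=(\mathbf{y}_1,\ldots,\mathbf{y}_N)$ with $|\mathbf{y}_i-\mathbf{x}_i|\le\epsilon$ for all $i$. We write $h_\epsilon(X,d)$ for the maximum of $h(Y,d)$ over real $\epsilon$-perturbations, and $h^{\C}_\epsilon(X,d)$ for the maximum over complex ones.
\end{definition}

Both numbers are nondecreasing in $\epsilon$, and $h_\epsilon\le h_\epsilon^{\C}$. They are also consistent under scaling in the sense of~\cite{kera}: $h_{|\alpha|\epsilon}(\alpha X,d)=h_\epsilon(X,d)$ for real $\alpha\ne0$.

\begin{definition}
Let $0<\gamma\le1$. An algorithm is \textbf{$\gamma$-backward stable} if, given a rational set $X$ in the unit ball, a degree $d\le|X|$, and a rational $\epsilon\in(0,1)$, it returns an integer $\widehat h$ with
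\[
h_\epsilon(X,d)\le\widehat h\le h_{\epsilon^\gamma}(X,d).
\]
\end{definition}

The first inequality says that the algorithm finds as many equations as the unknown noise-free points can have. The second says that it reports no more than some nearby point set has.

\begin{remark}\label{rem:basis}
Let $\mathcal{O}$ be the order ideal of $\mathcal{I}(Y)$ for a degree-compatible term ordering. Then $h(Y,d)$ is the number of terms of degree at most $d$ outside $\mathcal{O}$. If $h(Y,d-1)=0$, it is also the number of border basis polynomials of degree $d$. An approximate border basis algorithm thus provides a value $\widehat h$. We place no restriction on its normalization or on its internal thresholds.
\end{remark}

\paragraph{Other notation}
We write $|\cdot|$ for the Euclidean or Hermitian norm of a vector, and $\|f\|$ for the Euclidean norm of the coefficient vector of a polynomial $f$. Rational numbers are encoded in binary. The independence number of a graph $\Gamma$ is $\ind(\Gamma)$.

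\section{Systems of pairs of linear forms}\label{sec:pairs}

We first isolate the linear-algebraic problem that the point sets will encode. For linear forms $a,b$ and vectors $c,c'$, put
\[
[a,b]_{c,c'}=a(c)b(c')-a(c')b(c).
\]

\begin{definition}
A \textbf{pair system} $\Sigma$ consists of $m\ge1$ pairs of linear forms
\[
a_i(c)=\sum_{l=1}^k a_{il}c_l,\qquad b_i(c)=\sum_{l=1}^k b_{il}c_l\qquad(1\le i\le m)
\]
with coefficients in $\{-1,0,1\}$. We attach two numbers to it.
\begin{enumerate}
\item $D(\Sigma)$ is the largest dimension of a subspace $U\subset\R^k$ for which there are $\kappa_1,\ldots,\kappa_m\in[-1,1]$ with $a_i=\kappa_ib_i$ on $U$.
\item For $\theta>0$, $D_\theta(\Sigma)$ is the largest dimension of a subspace $U\subset\C^k$ such that $|[a_i,b_i]_{c,c'}|\le\theta$ for all $i$ and all orthonormal pairs $c,c'\in U$.
\end{enumerate}
\end{definition}

Clearly $D(\Sigma)\le D_\theta(\Sigma)$. We will use the second number through the following observation.

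\begin{lemma}\label{lem:cramer}
If $U\subset\C^k$ has dimension greater than $D_\theta(\Sigma)$, there are an index $i$ and vectors $u,u'\in U$ of norm at most $\sqrt{k}/\theta$ with
\[
(a_i(u),b_i(u))=(1,0),\qquad (a_i(u'),b_i(u'))=(0,-1).
\]
\end{lemma}
\begin{proof}
Choose $i$ and an orthonormal pair $c,c'\in U$ such that $\Delta=[a_i,b_i]_{c,c'}$ has modulus greater than $\theta$. Take $u=(b_i(c')c-b_i(c)c')/\Delta$ and $u'=(a_i(c')c-a_i(c)c')/\Delta$.
\end{proof}

Our first family of pair systems encodes independent sets.

\begin{proposition}\label{prop:graph}
Let $\Gamma$ be a graph on $\{1,\ldots,k\}$ with at least one edge. Let $\Sigma$ contain the pair $(c_v,\,c_v+c_w)$ for each edge $vw$ with $v<w$. Then $D(\Sigma)=D_\theta(\Sigma)=\ind(\Gamma)$ for $\theta=2^{-k}$.
\end{proposition}
\begin{proof}
On the coordinate subspace of an independent set, every edge has $c_v=0$ or $c_w=0$. We may then take $\kappa=0$ or $\kappa=1$, respectively. Hence $D(\Sigma)\ge\ind(\Gamma)$.

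Now let $U\subset\C^k$ have dimension $p>\ind(\Gamma)$, and let the columns of a $k\times p$ matrix form an orthonormal basis of $U$. By the Cauchy--Binet formula, the squared moduli of the maximal minors sum to one. Some minor therefore has modulus at least $2^{-k/2}$. Its $p$ rows include the two ends $v,w$ of an edge. All rows have norm at most one, so rows $v$ and $w$ span an area of at least $2^{-k/2}$. After a unitary change of basis, these two rows are supported on the first two columns $c,c'$. Then $|[c_v,c_v+c_w]_{c,c'}|\ge2^{-k/2}>\theta$.
\end{proof}

The second family has the widest possible kind of gap, namely many against one. An instance of \emph{positive one-in-three satisfiability} is a list of three-element subsets of $\{1,\ldots,r\}$, called clauses. It is satisfiable if some $\sigma\in\{0,1\}^r$ has sum exactly one on every clause. Deciding this is NP-complete~\cite[Problem LO4]{gj}.

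\begin{proposition}\label{prop:sat}
From such an instance and an integer $q\ge2$ in unary, one can compute in polynomial time a pair system $\Sigma$ with $k=(r+1)q$ and the following properties.
\begin{enumerate}
\item If the instance is satisfiable, then $D(\Sigma)\ge q$.
\item If it is not, then $D_\theta(\Sigma)\le1$ for all $\theta\le10^{-4}/k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Name the coordinates $z_{vj}$, with $0\le v\le r$ and $1\le j\le q$. For all $v\ne w$ and $j\ne j'$, list the following pairs $(\phi,\psi)$:
\begin{align}
&(z_{vj},\ z_{wj}),\label{p1}\\
&(z_{vj}+z_{vj'},\ z_{wj}+z_{wj'}),\label{p2}\\
&(z_{vj},\ z_{0j'}-z_{vj'})&&\text{if }v\ne0,\label{p3}\\
&(z_{v_1j}+z_{v_2j}+z_{v_3j}-z_{0j},\ z_{0j'})&&\text{for each clause }\{v_1,v_2,v_3\}.\label{p4}
\end{align}
Let $\Sigma$ consist of the pairs $(\phi,\phi+\psi)$. Note that $[\phi,\phi+\psi]=[\phi,\psi]$.

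\textit{Proof of (1).}
Let $\sigma$ be a satisfying assignment and put $\sigma_0=1$. The equations $z_{vj}=\sigma_vz_{0j}$ define a subspace of dimension $q$. On it, every listed pair satisfies $\phi=0$, $\psi=0$, or $\phi=\psi$. We take $\kappa=0$, $1$, or $1/2$, respectively.

\textit{Proof of (2).}
Suppose that an orthonormal pair $c,c'$ satisfies $|[\phi,\psi]|\le\theta$ for all listed pairs, where we omit the subscripts of the bracket. We construct a satisfying assignment.

The squared moduli of the brackets of two coordinates, summed over unordered pairs, equal one. Their largest modulus $\mu$ is therefore at least $1/k$, and $t=\theta/\mu\le10^{-4}$. By~\eqref{p1}, this maximum is attained by coordinates with distinct second indices $j,j'$. Put
\[
P_{vw}=[z_{vj},z_{wj'}]/\mu,\qquad\text{so that}\qquad\max_{v,w}|P_{vw}|=1.
\]
Expanding~\eqref{p2} and using~\eqref{p1} gives $|P_{vw}-P_{wv}|\le3t$. The Pl\"ucker relation for $z_{vj},z_{wj},z_{vj'},z_{wj'}$, together with~\eqref{p1}, gives $|P_{vv}P_{ww}-P_{vw}P_{wv}|\le t^2$. Hence
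\begin{equation}\label{eq:rankone}
|P_{vv}P_{ww}-P_{vw}^2|\le4t.
\end{equation}
By~\eqref{p3}, $|P_{v0}-P_{vv}|\le t$. Taking $w=0$ in~\eqref{eq:rankone}, we obtain
\[
|P_{vv}|\,|P_{00}-P_{vv}|\le6t.
\]
Each $P_{vv}$ is thus within $\sqrt{6t}<0.025$ of $0$ or of $P_{00}$. Applying~\eqref{eq:rankone} to an entry of modulus one shows that some $|P_{vv}|$ is at least $1-4t$. It follows that $|P_{00}|\ge0.97$.

Choose $\sigma_v\in\{0,1\}$ with $|P_{v0}-\sigma_vP_{00}|\le0.03$. For every clause, \eqref{p4} yields
\[
|\sigma_{v_1}+\sigma_{v_2}+\sigma_{v_3}-1|\,|P_{00}|\le0.09+t.
\]
The integer on the left must be zero, so $\sigma$ satisfies the instance.
\end{proof}

\section{Realization of pair systems by point sets}

We now construct point sets whose number of equations lies between $D(\Sigma)$ and $D_\theta(\Sigma)$ over a long range of tolerances. The next example shows the local mechanism.

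\begin{example}
Consider the $s+1$ points $(jt,0)$, $0\le j\le s$, where $t$ is small, and a linear space of polynomials $ax^s-by$. If $a=\kappa b$ throughout the space, all its members vanish after we lift the points to the curve $y=\kappa x^s$. This costs only $O(t^s)$. If instead the space contains both $x^s$ and $y$, its members have at most $s$ common zeros near the origin, and this remains true for slightly perturbed polynomials. Two of the points would then have to merge, which costs at least $t/2$.
\end{example}

\subsection{Points in the plane}

\begin{theorem}\label{thm:realplane}
Let $\Sigma$ be a pair system. Let $\nu\ge2$ and $\lambda\ge1$ be integers given in unary, and put $\theta=2^{-\lambda}$. One can compute in polynomial time a set $X$ of $N$ rational points in the disc of radius $1/2$, a degree $d\le N$, and a rational number $0<\eta\le2^{-N}$ such that
\[
D(\Sigma)\le h_{\eta^\nu}(X,d)\le h^{\C}_{\eta}(X,d)\le D_\theta(\Sigma),\qquad h^{\C}_\eta(X,d-1)=0.
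\]
The number $N$ is bounded by a polynomial in $k$, $m$, and $\nu$.
\end{theorem}

Throughout this subsection, $B$ denotes a positive bound of the form $2^{p(k+m+\nu+\lambda)}$, where the polynomial $p$ depends only on the place at which $B$ occurs. Such bounds can be computed in polynomial time. Put
\[
s=\nu+1,\qquad S=2s+1,\qquad e=mS,\qquad d=ke,\qquad T=10mS^2.
\]
The clusters will lie at the points $\mathbf{p}_i=(i,0)$, $1\le i\le m$. Define
\[
H^0=\prod_{i=1}^m\prod_{u=1}^{S}\bigl(y-u(x-i)\bigr),\qquad \ell_t=y-tx-t^2\quad(t=T+1,\ldots,T+d).
\]
The polynomial $H^0$ has degree $e$ and vanishes to order $S$ at each $\mathbf{p}_i$. Split the $d$ lines $\ell_t$ into $k$ blocks of $e$ lines, and let $Q_l$ be the product of the $l$-th block.

\begin{lemma}\label{lem:lines}
No line $\ell_t$ is parallel to another such line or to a line of $H^0$. No point of $\ell_t$ lies on two further lines from these two families. In particular, no $\ell_t$ contains a point $\mathbf{p}_i$.
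\end{lemma}
\begin{proof}
The slopes $t$ are distinct and exceed $S$. The lines $\ell_t$ and $\ell_{t'}$ meet at $(-t-t',-tt')$, and this point determines $\{t,t'\}$. It lies on $y=u(x-i)$ only if $(t-u)(t'-u)=u^2+ui$. This is impossible, since $(T-S)^2>S^2+Sm$. Finally, a point on two lines of $H^0$ has $|x|\le Sm$ and $|y|\le2S^2m$. For such $x$, the height of $\ell_t$ is $t(t+x)>2S^2m$.
\end{proof}

For a tuple $H=(H_1,\ldots,H_k)$ of real polynomials of degree at most $e$, put
\[
f_0=Q_1\cdots Q_k,\qquad f_l=H_l\,f_0/Q_l\quad(1\le l\le k).
\]
These polynomials have degree at most $d$. Let $A(H)$ consist of the points where two lines of different blocks meet and, for each $l$, the zeros of $H_l$ on the lines of the $l$-th block. All of $f_0,\ldots,f_k$ vanish on $A(H)$. The next lemma shows that $A(H)$ singles out their span in a stable way.

\begin{lemma}\label{lem:rigid}
There is $\delta_0\ge1/B$ such that the following holds whenever $\|H_l-H^0\|\le\delta_0$ for all $l$.
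\begin{enumerate}
\item $A(H)$ consists of distinct real points of norm at most $B$, with exactly $d$ on each line $\ell_t$. They are $B$-Lipschitz functions of $H$.
\item $\|\sum_{l=0}^kc_lf_l\|\ge|c|/B$ for all $c\in\C^{k+1}$.
\item Every complex polynomial $f$ of degree at most $d$ is within distance $B\max_{A(H)}|f|$ of the span of $f_0,\ldots,f_k$. If $\deg f<d$, then $\|f\|\le B\max_{A(H)}|f|$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{Proof of (1).}
By Lemma~\ref{lem:lines}, the restriction of $H^0$ to $\ell_t$, written in the variable $x$, has $e$ simple rational roots. They differ from the points where $\ell_t$ meets the other lines $\ell_{t'}$. All these numbers have polynomial bit length. We can therefore surround the roots by disjoint discs of radius $1/B$ that avoid those intersection points, such that the restriction has modulus at least $1/B$ on their boundaries and its derivative has modulus at least $1/B$ inside. For a suitable $\delta_0\ge1/B$, Rouch\'e's theorem gives exactly one root of the restriction of $H_l$ in each disc. This root is real by conjugation symmetry. The lower bound on the derivative persists and gives the Lipschitz bound.

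\textit{Proof of (2) and (3).}
First let $H_l=H^0$ for all $l$. On a line of the $l$-th block, $f_l$ is nonzero and the other $f_j$ vanish. Hence $f_0,\ldots,f_k$ are linearly independent.

Let $f$ have degree at most $d$ and vanish on $A(H)$. On a line $\ell_t$ of the $l$-th block, $f$ and $f_l$ have $d$ common roots, so $f=c_{(t)}f_l$ on that line for a constant $c_{(t)}$. Two lines of this block meet at a point where $f_l\ne0$. Thus $c_{(t)}$ has a common value $c_l$ on the block. The polynomial $f-\sum_{l\ge1}c_lf_l$ vanishes on all $d$ lines and is therefore a constant multiple of $f_0$. So the evaluation matrix of $A(H)$ in degree $d$ has kernel exactly $\operatorname{span}(f_0,\ldots,f_k)$. If $\deg f<d$, then $f$ itself vanishes on all $d$ lines, so $f=0$.

The evaluation matrices in degrees $d$ and $d-1$, and the coefficient matrix of $f_0,\ldots,f_k$, are rational matrices of polynomial bit length. The nonzero singular values of such a matrix are at least $1/B$. Indeed, after we clear denominators, the product of their squares is a positive integer, and each of them is at most $B$.

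For general $H$, part (1) shows that these three matrices change by at most $B\delta_0$. Decrease $\delta_0$ so that, by Weyl's inequality, each previously nonzero singular value keeps at least half its size. The kernel in degree $d$ then has dimension at most $k+1$, and it still contains the independent polynomials $f_0,\ldots,f_k$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realplane}]
\textit{Step 1: prescribing the local behavior.}
Let $\mathfrak{m}_i$ be the maximal ideal of $\mathbf{p}_i$. For each $l$, choose a rational polynomial $w_l$ of degree less than $e$ with
\[
w_l\equiv Q_l\cdot\bigl(a_{il}(x-i)^s-b_{il}y\bigr)\pmod{\mathfrak{m}_i^S}\qquad(1\le i\le m).
\]
To find it, write $w_l=\sum_{j<S}y^jw_{lj}(x)$. The coefficient $w_{lj}$ must satisfy $m(S-j)$ univariate Hermite conditions, so we can take $\deg w_{lj}<m(S-j)$. Then $\deg w_l<mS=e$, and $w_l$ has polynomial bit length.

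Choose a rational $\delta\ge1/B$ with $\|\delta w_l\|\le\delta_0/2$ for all $l$, and fix $H_l=H^0+\delta w_l$. Since $H^0\in\mathfrak{m}_i^S$,
\begin{equation}\label{eq:jet}
H_l-\delta Q_l\cdot\bigl(a_{il}(x-i)^s-b_{il}y\bigr)\in\mathfrak{m}_i^S.
\end{equation}

\textit{Step 2: the points.}
Let $\tau>0$ be a small rational number. None of the bounds $B$ below depends on $\tau$. We will require $\tau\le1/B$ finitely many times, so $\tau$ can be chosen with polynomial bit length. Let $X'$ consist of
\begin{itemize}
\item rational approximations, within $\tau^s$, of the points of $A(H)$;
\item the cluster points $(i+3j\tau,\,0)$, for $1\le i\le m$ and $0\le j\le s$.
\end{itemize}
The approximations can be found in polynomial time by bisection on each line. For small $\tau$, all these points are distinct. Their number $N$ satisfies $d\le N\le d^2+m(s+1)$.

\textit{Step 3: the lower bound.}
Let $U\subset\R^k$ and $\kappa_1,\ldots,\kappa_m$ attain $D(\Sigma)$. Move the cluster points to
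\[
\mathbf{y}_{ij}=\bigl(i+3j\tau,\ \kappa_i(3j\tau)^s\bigr).
\]
Each moves by at most $B\tau^s$. The polynomial in~\eqref{eq:jet} has modulus at most $B\tau^S$ at $\mathbf{y}_{ij}$.

The points $\mathbf{y}_{ij}$ have distinct first coordinates. Let $v_l(x)$ be the polynomial of degree less than $m(s+1)\le e$ that takes, at each $\mathbf{y}_{ij}$, the value of the corresponding polynomial in~\eqref{eq:jet}. Each interpolation node has $s$ other nodes in its own cluster, at distance at least $3\tau$. All remaining nodes are at distance at least $1/2$. The Lagrange polynomials therefore have norm at most $B\tau^{-s}$, and
\[
\|v_l\|\le B\tau^{S-s}=B\tau^{s+1}.
\]
Put $H'_l=H_l-v_l$, and let $f'_l$ be the corresponding polynomials. Lemma~\ref{lem:rigid} applies to $H'$, and $A(H')$ is within $B\tau^{s+1}$ of $A(H)$. Thus $A(H')$ and the points $\mathbf{y}_{ij}$ form a real $B\tau^s$-perturbation of $X'$.

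For $c\in U$, the polynomial $\sum_{l=1}^kc_lf'_l$ vanishes on $A(H')$. By the choice of $v_l$, its value at $\mathbf{y}_{ij}$ is exactly
\[
\delta f_0(\mathbf{y}_{ij})\,\bigl(a_i(c)-\kappa_ib_i(c)\bigr)(3j\tau)^s=0.
\]
The $f'_l$ are independent, so $h_{B\tau^s}(X',d)\ge D(\Sigma)$.

\textit{Step 4: the upper bound.}
Let $Y$ be a complex $\tau$-perturbation of $X'$, and let $f$ of degree at most $d$ vanish on $Y$. Then $|f|\le B\tau\|f\|$ on $A(H)$ and at $\mathbf{p}_1$. If $\deg f<d$, Lemma~\ref{lem:rigid}(3) forces $f=0$ for small $\tau$. This proves $h^{\C}_\tau(X',d-1)=0$.

In general, the orthogonal projection of $f$ onto the span of $f_0,\ldots,f_k$ is a combination $\sum_{l=0}^kc_lf_l$ within $B\tau\|f\|$ of $f$. At $\mathbf{p}_1$, the polynomials $f_1,\ldots,f_k$ vanish by~\eqref{eq:jet}, and $f_0$ is a nonzero integer. Hence $|c_0|\le B\tau\|f\|$. Writing $c=(c_1,\ldots,c_k)$, we obtain $\|f\|\le B|c|$ for small $\tau$, and
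\begin{equation}\label{eq:near}
\Bigl\|f-\sum_{l=1}^kc_lf_l\Bigr\|\le B\tau|c|.
\end{equation}
The map $f\mapsto c$ is linear and injective. Its image $U\subset\C^k$ has dimension $h(Y,d)$.

Suppose that $\dim U>D_\theta(\Sigma)$. Take $i,u,u'$ from Lemma~\ref{lem:cramer}, and let $f,f'$ be the polynomials that vanish on $Y$ and correspond to $u,u'$. Put $\xi=x-i$ and consider the closed complex polydisc $|\xi|,|y|\le\rho$. For $\rho\le1/B$, the moduli of $f_0$ and of all $Q_l$ are at least $1/2$ there, because their values at $\mathbf{p}_i$ are nonzero integers. Equations~\eqref{eq:jet} and~\eqref{eq:near} give
\[
\frac{f}{\delta f_0}=\xi^s+E_1,\qquad\frac{f'}{\delta f_0}=y+E_2,\qquad|E_1|,|E_2|\le B(\rho^S+\tau),
\]
where $E_1,E_2$ are holomorphic near the polydisc. Since $S>s$, we can first fix $\rho$, of polynomial bit length, with $B\rho^S<\rho^s/2$. We then require $B\tau<\rho^s/2$ and $(3s+1)\tau<\rho$. This gives $|E_1|,|E_2|<\rho^s\le\rho$.

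By Rouch\'e's theorem, for each $|\xi|\le\rho$ the function $y+E_2(\xi,y)$ has exactly one zero $y=\varphi(\xi)$ in $|y|<\rho$. This zero is simple, so $\varphi$ is holomorphic. A second application shows that $\xi^s+E_1(\xi,\varphi(\xi))$ has exactly $s$ zeros in $|\xi|<\rho$, counted with multiplicity. Hence $f$ and $f'$ have at most $s$ common zeros in the open polydisc.

However, the $s+1$ points of the $i$-th cluster are $3\tau$ apart and have moved by at most $\tau$. They remain distinct and lie in this polydisc. This contradiction proves $h^{\C}_\tau(X',d)\le D_\theta(\Sigma)$.

\textit{Step 5: scaling.}
Choose an integer $R\le B$, independent of $\tau$, such that $X=X'/R$ lies in the disc of radius $1/2$. Put $\eta=\tau/R$. Since $s=\nu+1$, a last requirement of the form $\tau\le1/B$ ensures both $B\tau^s/R\le\eta^\nu$ and $\eta\le2^{-N}$. Steps 3 and 4 now give the theorem.
\end{proof}

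\subsection{Equations of a fixed degree}

If the dimension may grow, each linear form can have its own variables. This allows a construction with small integer coordinates.

\begin{theorem}\label{thm:realdegree}
Fix $d\ge2$. Let $\Sigma$ be a pair system, and let $1/\theta$ and $M$ be positive integers given in unary. One can compute in polynomial time a set $X\subset\Z^n$ of $N$ points such that
\[
D(\Sigma)\le h_1(X,d)\le h^{\C}_M(X,d)\le D_\theta(\Sigma).
\]
The number $N\ge k+m$ is polynomially bounded in $k$ and $m$ and does not depend on $M$. The coordinates are polynomially bounded in $k$, $m$, $1/\theta$, and $M$.
\end{theorem}
\begin{proof}
In this proof, $K$ denotes bounds that are polynomial in $k$, $m$, and $1/\theta$. Take $n=d(k+2m)$ variables and split them into $k+2m$ blocks of size $d$. Call the products of the blocks $g_1,\ldots,g_k$, $u_1,\ldots,u_m$, and $v_1,\ldots,v_m$. For $c\in\C^k$, put
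\[
f_c=\sum_{l=1}^kc_lg_l+\sum_{i=1}^m\bigl(a_i(c)u_i-b_i(c)v_i\bigr).
\]

\textit{Step 1: the rigid points.}
The lattice points $\mathbf{a}\in\Z_{\ge0}^n$ with $\sum_ja_j\le d$ form an interpolation set for degree $d$. Their Lagrange polynomials are
\[
\binom{d-\sum_jx_j}{d-\sum_ja_j}\prod_j\binom{x_j}{a_j},
\]
and these have norm at most $K$. For the indicator vector of a block, the Lagrange polynomial is the product of that block.

Let $A$ contain all these lattice points except the indicator vectors of the blocks. For each $i$, add two points. At the first, $u_i=1$ and $g_l=-a_{il}$ for all $l$. At the second, $v_i=1$ and $g_l=b_{il}$ for all $l$. At both, all other block products are zero. To realize these values, give the first variable of each block the desired value and set the other variables to one. Every $f_c$ vanishes on $A$.

Let $\deg f\le d$, and let $c_l$ be the value of $f$ at the indicator vector of $g_l$. By Lagrange interpolation, $f$ is within $K\max_A|f|$ of a combination of block products in which $g_l$ has coefficient $c_l$. The added points determine the coefficients of $u_i$ and $v_i$ up to the same kind of error. Hence
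\begin{equation}\label{eq:rigid2}
\|f-f_c\|\le K\max_A|f|.
\end{equation}

\textit{Step 2: the clusters.}
Let $\mathbf{p}_i$ be the point at which the last $d-2$ variables of $u_i$ and the last $d-1$ variables of $v_i$ equal one, and all other variables equal zero. Let $\mathbf{w}_i$ be the sum of the unit vectors of the first two variables of $u_i$. Let $\mathbf{e}_i$ be the unit vector of the first variable of $v_i$. Then
\begin{equation}\label{eq:model}
f_c(\mathbf{p}_i+\xi\mathbf{w}_i+y\mathbf{e}_i)=a_i(c)\xi^2-b_i(c)y,\qquad\nabla f_c(\mathbf{p}_i)=-b_i(c)\mathbf{e}_i.
\end{equation}
For $0<\eta<1$, let $X'$ be the union of $A$ and the points $\mathbf{p}_i+j\eta\mathbf{w}_i$, $j\in\{-1,0,1\}$.

Suppose that $U$ and the $\kappa_i$ attain $D(\Sigma)$. Move the two points $\mathbf{p}_i\pm\eta\mathbf{w}_i$ by $\kappa_i\eta^2\mathbf{e}_i$. By~\eqref{eq:model}, every $f_c$ with $c\in U$ vanishes on the result. Thus $h_{\eta^2}(X',d)\ge D(\Sigma)$.

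\textit{Step 3: the upper bound.}
Let $Y$ be a complex $\tau$-perturbation of $X'$ with $\tau\le\eta/K$. If $f$ vanishes on $Y$, then~\eqref{eq:rigid2} gives $\|f-f_c\|\le K\tau\|f\|$, and hence $\|f-f_c\|\le K\tau|c|$. The linear map $f\mapsto c$ is therefore injective on these polynomials.

If $h(Y,d)>D_\theta(\Sigma)$, Lemma~\ref{lem:cramer} provides such an $f$ and an index $i$ with $a_i(c)=1$, $b_i(c)=0$, and $|c|\le K$. By~\eqref{eq:model},
\[
\bigl|f(\mathbf{p}_i+\eta\mathbf{w}_i)+f(\mathbf{p}_i-\eta\mathbf{w}_i)-2f(\mathbf{p}_i)-2\eta^2\bigr|\le K\tau\eta^2.
\]
Also, $|\nabla f(\mathbf{p}_i)|\le K\tau$. Hence $|\nabla f|\le K\eta$ within distance $\tau$ of the three cluster points. Each of them is within $\tau$ of a zero of $f$, so each of the three values of $f$ has modulus at most $K\tau\eta$. It follows that $2\eta^2\le K\tau\eta$.

This is false for $\tau=\eta/K_0$, where $K_0\ge2$ is a suitable polynomially bounded integer. Thus $h^{\C}_{\eta/K_0}(X',d)\le D_\theta(\Sigma)$. Finally, take $\eta=1/(K_0M)$ and $X=\eta^{-2}X'$.
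\end{proof}

\section{Consequences for approximate basis computation}

\subsection{Backward stability}

\begin{theorem}\label{thm:plane}
There is an absolute constant $c>0$ with the following property. Fix $\gamma\in(0,1]$. Given a set $X$ of $N$ rational points in the unit disc, a degree $d\le N$, and a rational $\epsilon\in(0,1)$, it is NP-hard to distinguish the two cases
\[
h_\epsilon(X,d)\ge\max\{2,N^c\}\qquad\text{and}\qquad h^{\C}_{\epsilon^\gamma}(X,d)\le1.
\]
The same holds with $\gamma=N^{-c}$. Unless $\mathrm{P}=\mathrm{NP}$, there is no polynomial-time $\gamma$-backward stable algorithm in any fixed dimension $n\ge2$.
\end{theorem}
\begin{proof}
Take an instance of positive one-in-three satisfiability. Let $\nu$ be the least integer that is at least $2$, at least $1/\gamma$, and at least the number of variables plus the number of clauses. Apply Proposition~\ref{prop:sat} with $q=\nu$. Then apply Theorem~\ref{thm:realplane} with $\lambda=\lceil\log_2(10^4k)\rceil$, and put $\epsilon=\eta^\nu$.

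The number $N$ is polynomially bounded in $\nu$, so $\nu\ge N^c$ for an absolute $c>0$. If the instance is satisfiable, then $h_\epsilon(X,d)\ge\nu$. Otherwise $h^{\C}_\eta(X,d)\le1$. Since $\epsilon^{\gamma'}\le\eta$ for every $\gamma'\ge1/\nu$, this proves the first two claims, and the last claim for $n=2$.

For $n>2$, place $X$ in a coordinate plane. Projecting a perturbation to this plane increases neither its displacement nor the rank of its evaluation matrix. The minimum rank $\binom{n+d}{d}-h_\epsilon(X,d)$ is therefore the same as in the plane, for every $\epsilon$.
\end{proof}

\begin{theorem}\label{thm:degree}
Fix integers $d\ge2$ and $C\ge1$. There is $c=c(d)>0$ such that it is NP-hard to distinguish
\[
h_1(X,d)\ge\max\{2,N^c\}\qquad\text{from}\qquad h^{\C}_{N^C}(X,d)\le1.
\]
Here $n$ is part of the input, and $X\subset\Z^n$ has $N$ points whose coordinates are bounded by a polynomial in $N$.
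\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:sat} with $q$ equal to the number of variables plus the number of clauses. Then apply Theorem~\ref{thm:realdegree} with $1/\theta=10^4k$ and $M=N^C$. This choice is possible because $N$ does not depend on $M$.
\end{proof}

In practice, one often runs an algorithm with many thresholds and keeps the best result. This does not avoid the difficulty.

\begin{corollary}\label{cor:search}
Fix $\gamma\in(0,1]$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm solves the following problem. The input is $(X,d,\epsilon)$ as in Theorem~\ref{thm:plane}, with the promise that $h_\epsilon(X,d)\ge\max\{2,N^c\}$. The output is a list of pairs of rational polynomials of degree at most $d$. At least one pair must be linearly independent and have a common real zero within $\epsilon^\gamma$ of each point of $X$.
\end{corollary}
\begin{proof}
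Run the algorithm, within its time bound, on an instance from the proof of Theorem~\ref{thm:plane}. For each listed pair, check linear independence and the existence of a common real zero within $\eta$ of each point. The existential theory of the reals in a fixed number of variables is decidable in polynomial time~\cite{renegar}, so these checks are efficient. Some pair passes if the satisfiability instance has a solution. No pair passes otherwise.
\end{proof}

On the satisfiable instances, suitable rational pairs do exist. The subspace $U$ and the numbers $\kappa_i$ from Proposition~\ref{prop:sat} are rational, and hence so are the polynomials $f'_l$ in the proof of Theorem~\ref{thm:realplane}.

\subsection{Configuration retrieval under Gaussian noise}

The experiments in~\cite{kera} add independent Gaussian noise to the clean points. We show that randomness of the noise does not remove the hardness, even when the answer is unambiguous.

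\begin{definition}
Fix $\gamma\in(0,1)$. A tuple $Y$ of $N$ points in the unit disc is \textbf{well posed} in degree $d\le N$ at the rational noise level $0<\sigma\le2^{-N}$ if
\[
h(Y,d-1)=0\qquad\text{and}\qquad h_{\sigma^\gamma}(Y,d)=h(Y,d)\ge1.
\]
\end{definition}

For such $Y$, the number $h(Y,d)$ is the first nonzero entry of the configuration, by Remark~\ref{rem:basis}. Let $\widetilde Y=Y+\sigma Z$, where $Z$ has independent standard normal coordinates. With probability at least $1-N\exp(-\sigma^{2\gamma-2}/8)$, every point moves by at most $\sigma^\gamma/2$. In that event,
\[
h(Y,d)=h_{\sigma^\gamma/2}(\widetilde Y,d).
\]
The noisy data thus determine the answer with probability tending to one as $N$ grows.

\begin{theorem}\label{thm:gauss}
Fix $\gamma\in(0,1)$. Suppose that a randomized algorithm receives $d$, $\sigma$, and $Y+\sigma Z$ rounded to polynomially many bits, and runs in polynomial time. If it returns $h(Y,d)$ with probability at least $2/3$ for every well-posed $Y$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
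\end{theorem}
\begin{proof}
Let $\Gamma$ be a graph with at least one edge, and let $\nu\ge4/\gamma$ be an even integer. Proposition~\ref{prop:graph} and Theorem~\ref{thm:realplane} give $X$, $d$, and $\eta$ with
\[
h_{\eta^\nu}(X,d)=h_\eta(X,d)=\ind(\Gamma),\qquad h_\eta(X,d-1)=0.
\]
Let $Y$ be a real $\eta^\nu$-perturbation of $X$ with $h(Y,d)=\ind(\Gamma)$, and put $\sigma=\eta^{\nu/2}$. Since $\sigma^\gamma+\eta^\nu\le2\eta^2\le\eta$, the tuple $Y$ is well posed at noise level $\sigma$.

We do not know $Y$, but we can simulate its noisy observation. The total variation distance between the laws of $Y+\sigma Z$ and $X+\sigma Z$ is at most
\[
\sqrt{N}\,\eta^\nu/\sigma=\sqrt{N}\,\sigma\le\sqrt{N}\,2^{-N}<1/100,
\]
where we use $N\ge10$. The rounded law of $X+\sigma Z$ can be sampled in polynomial time with a further error of $1/100$. On such a sample, the algorithm returns $\ind(\Gamma)$ with probability at least $2/3-1/50>1/2$. Repetition and a majority vote compute the independence number in randomized polynomial time. This problem is NP-hard~\cite{gj}.
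\end{proof}

\subsection{The remaining ranges of dimension and degree}\label{sec:easy}

For completeness, we record why the hardness cannot extend to the other cases.

\begin{proposition}
For rational input, $h_\epsilon(X,d)$ can be computed in polynomial time if $n=1$, or if both $n$ and $d$ are fixed.
\end{proposition}
\begin{proof}
For $n=1$, we have $h_\epsilon(X,d)=\max\{0,d+1-\pi\}$, where $\pi$ is the least number of points that meet all the intervals $[x_i-\epsilon,x_i+\epsilon]$. The greedy algorithm finds $\pi$.

Now fix $n$, $d$, and $q\le\binom{n+d}{d}$. Consider the statement that $q$ polynomials of degree at most $d$ have a common real zero within $\epsilon$ of $\mathbf{x}$. By quantifier elimination, it is equivalent to one fixed quantifier-free formula in $\mathbf{x}$, $\epsilon$, and the coefficients. The inequality $h_\epsilon(X,d)\ge q$ says that some linearly independent $q$-tuple satisfies $N$ instances of this formula. This is an existential sentence in a fixed number of variables, which is decidable in polynomial time~\cite{renegar}.
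\end{proof}

For $d=1$, the inequality $h_\epsilon(X,1)\ge q$ means that $X$ is within $\epsilon$ of an affine subspace of codimension $q$. For every $q$, the least such $\epsilon$ can be approximated within a factor $O(\sqrt{\log N})$ in randomized polynomial time~\cite{vvyz}. The transition to inapproximability therefore occurs exactly at $n=2$ and at $d=2$.

\section{Conclusion}

This study asked whether a better normalization could make approximate basis computation recover the number of equations whenever the data determine it. Under standard complexity assumptions, no polynomial-time method can do so in general. The obstruction appears for curves in the plane and for quadrics in growing dimension. It persists when the method may use a far larger tolerance and only has to tell many equations from at most one. In the plane, it also persists under Gaussian noise.

These are worst-case results. They are compatible with the good behavior of gradient-weighted normalization on examples of small dimension and degree, but they show that a general recovery guarantee needs a hypothesis beyond the distance to more degenerate point sets. Our planar instances use exponentially small tolerances. We do not know whether the planar problem remains hard with only $O(\log N)$ bits per coordinate.

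\begin{thebibliography}{99}

\bibitem{aft}
J.~Abbott, C.~Fassino, and M.-L. Torrente.
Stable border bases for ideals of points.
\emph{Journal of Symbolic Computation} 43 (2008), 883--894.

\bibitem{bfs}
J.~F. Buss, G.~S. Frandsen, and J.~O. Shallit.
The computational complexity of some problems of linear algebra.
\emph{Journal of Computer and System Sciences} 58 (1999), 572--596.

\bibitem{eisenbud}
D.~Eisenbud.
\emph{The Geometry of Syzygies}.
Springer, 2005.

\bibitem{fassino}
C.~Fassino.
Almost vanishing polynomials for sets of limited precision points.
\emph{Journal of Symbolic Computation} 45 (2010), 19--37.

\bibitem{ft}
C.~Fassino and M.-L. Torrente.
Simple varieties for limited precision points.
\emph{Theoretical Computer Science} 479 (2013), 174--186. Preprint arXiv:1008.0274.

\bibitem{gj}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}.
Freeman, 1979.

\bibitem{ghm}
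A.~V. Geramita, B.~Harbourne, and J.~Migliore.
Star configurations in $\mathbb{P}^n$.
\emph{Journal of Algebra} 376 (2013), 279--299.

\bibitem{gmss}
A.~Gonz\'alez-Sanz, G.~Mordant, \'A.~Samperio, and B.~Sen.
Estimation of algebraic sets: extending PCA beyond linearity.
arXiv:2508.01976, 2025.

\bibitem{gk}
P.~Gritzmann and V.~Klee.
Computational complexity of inner and outer $j$-radii of polytopes in finite-dimensional normed spaces.
\emph{Mathematical Programming} 59 (1993), 163--213.

\bibitem{hkpp}
D.~Heldt, M.~Kreuzer, S.~Pokutta, and H.~Poulisse.
Approximate computation of zero-dimensional polynomial ideals.
\emph{Journal of Symbolic Computation} 44 (2009), 1566--1591.

\bibitem{kera}
H.~Kera.
Border basis computation with gradient-weighted normalization.
arXiv:2101.00401, 2021.

\bibitem{kh}
H.~Kera and Y.~Hasegawa.
Gradient boosts the approximate vanishing ideal.
In \emph{Proceedings of AAAI}, 2020.

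\bibitem{kk}
H.~Kera and A.~Kehrein.
Gradient-weighted, data-driven normalization for approximate border bases: concept and computation.
arXiv:2506.09529, 2025.

\bibitem{limbeck}
J.~Limbeck.
\emph{Computation of approximate border bases and applications}.
Ph.D. thesis, Universit\"at Passau, 2013.

\bibitem{livni}
R.~Livni, D.~Lehavi, S.~Schein, H.~Nachliely, S.~Shalev-Shwartz, and A.~Globerson.
Vanishing component analysis.
In \emph{Proceedings of ICML}, 2013, 597--605.

\bibitem{peeters}
R.~Peeters.
Orthogonal representations over finite fields and the chromatic number of graphs.
\emph{Combinatorica} 16 (1996), 417--431.

\bibitem{renegar}
J.~Renegar.
On the computational complexity and geometry of the first-order theory of the reals, Part~I.
\emph{Journal of Symbolic Computation} 13 (1992), 255--299.

\bibitem{vvyz}
K.~Varadarajan, S.~Venkatesh, Y.~Ye, and J.~Zhang.
Approximating the radii of point sets.
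\emph{SIAM Journal on Computing} 36 (2007), 1764--1776.

\end{thebibliography}

\end{document}
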